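# Strongly polynomial solution of piecewise affine implicit complementarity problems with an $H_+$-matrix and a fixed contraction factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inner-outer methods for the implicit complementarity problem $\min\{u-m(u),Au+q\}=0$ freeze $m$ and solve a linear complementarity problem. We add Newton steps and ask whether the work can be bounded independently of the conditioning of $A$. Let $A$ be an $H_+$-matrix of order $n$, and let $m$ be a contraction with factor $\lambda$ in a weighted maximum norm whose weights make $A$ row diagonally dominant. If the components of $m$ consist of $p$ pieces in total, each with the same contraction bound and a Lipschitz gradient, then all but at most $2n+p-1$ outer iterations reduce the error quadratically. If the pieces are affine and given in max-min form, the exact solution is found in a number of arithmetic operations polynomial in $n$, $p$ and $1/(1-\lambda)$. This gives a strongly polynomial algorithm for terminating turn-based stochastic games in which all actions but one per state have a fixed discount factor. For symmetric positive-definite matrices, in contrast, there are affine problems with an arbitrarily small fixed contraction factor on which every combination of the two kinds of steps needs $2^{\Omega(n)}$ steps.

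**MSC:** 90C33; 65F10; 68Q25

**Keywords:** implicit complementarity problem; $H_+$-matrix; Newton method; strongly polynomial algorithm; convergence

## 1 Introduction

Given $A\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and a mapping $m:\mathbb R^n\to\mathbb R^n$, the implicit complementarity problem (ICP) [1] asks for a vector $u$ with

$$u-m(u)\ge0,\qquad w:=Au+q\ge0,\qquad (u-m(u))^Tw=0.\tag{1.1}$$

When $m$ is a constant vector $\psi$, this is the obstacle problem

$$u-\psi\ge0,\qquad Au+q\ge0,\qquad (u-\psi)^T(Au+q)=0,\tag{1.2}$$

a linear complementarity problem (LCP) [2] in the unknown $u-\psi$.

Pang's basic iteration [3] repeatedly solves (1.2), taking for $\psi$ the value of $m$ at the previous iterate. Hong and Li [4] used the modulus-based matrix splitting (MMS) iteration of Bai [5] as the inner solver. Wang, Cao and Shi [6], whose paper is our starting point, analyzed this scheme for positive-definite matrices and for $H_+$-matrices under a bound

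$$|m(u)-m(v)|\le N|u-v|,\qquad N\ge0.\tag{1.3}$$

Their results give linear convergence when the number of inner iterations is large and $N$ is small relative to the conditioning of $A$. Two-step variants appear in [7], and smoothing methods with fast local convergence in [8]. Wachsmuth [9] found the sharp smallness conditions for unique solvability in Hilbert space norms. Alphonse, Christof, Hintermüller and Papadopoulos [10] combined the basic iteration with semismooth Newton steps and proved global superlinear convergence for contractive problems. Their theorem does not bound the time before the fast phase begins.

These results leave open whether an ICP can be solved exactly with an amount of work that does not depend on the numbers in $A$ and $q$. The answer is known to be yes in two extreme cases.

* If $m$ is constant and $A$ is any $H_+$-matrix, then $n$ pivots suffice, by a theorem of Pang and Chandrasekaran [11].
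* If both arguments of $\min\{u-m(u),Au+q\}$ come from contractions with a fixed factor, one is in the setting of Ye [12] for Markov decision processes and of Hansen, Miltersen and Zwick [13] for turn-based stochastic games. Refinements and extensions are given in [14–16].

Applied to (1.1), the bounds of the second kind deteriorate as $A$ approaches singularity. For turn-based stochastic games without a fixed discount, the recent algorithm of [17] is quasipolynomial in the bit length of the data.

We prove a theorem that contains both cases. Let $A$ be an $H_+$-matrix with comparison matrix $\langle A\rangle$, and let $d>0$ satisfy $\langle A\rangle d\ge0$. Suppose that $m$ and its $p$ pieces contract by a factor $\lambda<1$ in the maximum norm with weights $d$. One outer iteration of our method consists of $O(\frac1{1-\lambda}\log\frac{2n}{1-\lambda})$ basic steps and one Newton step. The results are the following.

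1. If the pieces have Lipschitz gradients, then at most $2n+p-1$ outer iterations fail to be quadratically convergent, for any starting point and without any nondegeneracy assumption (Theorem 4.3).
2. If the pieces are affine and given in max-min form, then the method is strongly polynomial for each fixed $\lambda$ (Theorem 4.4). For affine $m$ it uses $O(\frac{n^4}{1-\lambda}\log\frac{2n}{1-\lambda})$ operations. For terminating games, the discount assumption of [13] can therefore be dropped for one action in every state (Corollary 4.1).
3. For symmetric positive-definite matrices, basic and Newton steps can need exponentially many steps in any order, even under the hypothesis of [6, Theorem 4.2] (Theorem 4.2).

Thus the two matrix classes treated side by side in [6] behave very differently. Under (1.3), the existence of a suitable $d$ is also necessary for unique solvability of all problems with the given $\langle A\rangle$ and $N$ (Proposition 4.1).

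The main new tool is Lemma 4.1. It produces at most $2n-1$ combinations of the rows of an $H_+$-matrix that measure the errors of all $2^n$ active sets at once, up to a factor depending only on $n$.

Several ingredients have precedents. The two steps of the method are those of [10], and alternating optimal stopping with policy evaluation goes back to [18]. The elimination argument in Theorem 4.1 follows [12, 13]; see also [15]. Lemma 4.1 uses the row and column dominant scaling familiar from directed Laplacian solvers [19], and the greedy construction behind maximum-weight-basis preconditioners [20]. The example in Theorem 4.2 uses the reflection technique of [21, 22], with doubly exponential coefficients as in [23].

Section 2 collects facts about (1.2), and Section 3 describes the method. Section 4 contains a general convergence theorem followed by the two matrix classes. Section 5 concludes.

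## 2 Preliminaries

Inequalities and absolute values of vectors and matrices are entrywise. We write $e$ for the vector of ones and $e_i$ for the $i$th unit vector. For $S\subseteq\{1,\dots,n\}$, the complement is $\bar S$, and $x_S$ and $A_{SS}$ are the corresponding subvector and submatrix.

An M-matrix is a nonsingular matrix with nonpositive off-diagonal entries and a nonnegative inverse. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is an M-matrix. For $d>0$, and for symmetric positive-definite $A$, we put

$$\|x\|_d=\max_i\frac{|x_i|}{d_i},\qquad \|x\|_A=(x^TAx)^{1/2},\qquad \kappa(A)=\|A\|_2\|A^{-1}\|_2 .$$

**Lemma 2.1** ([2, 24]) *Every principal submatrix $B$ of an $H_+$-matrix is an $H_+$-matrix and satisfies $|B^{-1}|\le\langle B\rangle^{-1}$. Positive-definite matrices and $H_+$-matrices are P-matrices, that is, their principal minors are positive. If $A$ is a P-matrix, then (1.2) has exactly one solution.*

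Let $A$ be a P-matrix, and denote the solution of (1.2) by $U(\psi)$. Let $U_S(\psi)$ be the solution of the linear system

$$u_S=\psi_S,\qquad (Au+q)_{\bar S}=0 .$$

We call $S$ an *active set* for $\psi$ if $U_S(\psi)=U(\psi)$. At least one active set exists. The next two lemmas are known, and we include their short proofs.

**Lemma 2.2** *The mappings $U$ and $U_S$ are nonexpansive*

(a) *in $\|\cdot\|_A$, if $A$ is symmetric positive-definite;*

(b) *in $\|\cdot\|_d$, if $A$ is an $H_+$-matrix, $d>0$ and $\langle A\rangle d\ge0$.*

*Proof* Let $u,u'$ be the images of $\psi,\psi'$ under one of these mappings, and put $x=u-u'$. Complementarity gives $(x-(\psi-\psi'))^TAx\le0$, which implies (a).

For (b), let $t=\|\psi-\psi'\|_d$, $y=|x|-td$ and $C=\{i:y_i>0\}$. We claim that $x_i(Ax)_i\le0$ for $i\in C$. For $U_S$ this holds because $C\cap S=\emptyset$. For $U$, assume by symmetry that $x_i>0$. Then $u_i>u_i'+td_i\ge\psi_i$, so $(Au+q)_i=0$ and $(Ax)_i\le0$.

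The claim gives $(\langle A\rangle|x|)_C\le0$, and hence $(\langle A\rangle y)_C\le0$. Since $y_{\bar C}\le0$, we get $\langle A\rangle_{CC}\,y_C\le0$. Thus $y_C\le0$, and $C$ is empty. □

**Lemma 2.3** ([11]) *If $A$ is an $H_+$-matrix, then $U(\psi)$ and an active set can be computed in $O(n^3)$ arithmetic operations and comparisons.*

*Proof* Put $h=\langle A\rangle^{-1}e>0$ and $f=Ah+e>0$. For every index set $C$,

$$|f_C-A_{CC}h_C|\le|A_{C\bar C}|h_{\bar C}+e_C=\langle A\rangle_{CC}h_C .$$

By Lemma 2.1, $|A_{CC}^{-1}f_C-h_C|\le h_C$, so $A_{CC}^{-1}f_C\ge0$.

Replace $q$ by $q+tf$. For large $t$ the solution is $u=\psi$, with inactive set $C=\emptyset$. Now decrease $t$ to zero. While $C$ is fixed, the derivative of $u_C$ with respect to $t$ is $-A_{CC}^{-1}f_C\le0$, so $u\ge\psi$ is preserved. When a component of $Au+q+tf$ is about to become negative, add its index to $C$. This happens at most $n$ times, and each update of $A_{CC}^{-1}$ costs $O(n^2)$ operations. □

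## 3 A Newton-accelerated iteration method for ICP

We allow $m$ to be piecewise smooth. For each $i$ there are differentiable functions $m_{i1},\dots,m_{ip_i}$ on $\mathbb R^n$, called *pieces*, and at every point $m_i$ agrees with one of them. Put $p=p_1+\dots+p_n$, so that $p=n$ for smooth $m$. A *selection* $J=(j_1,\dots,j_n)$ defines the mapping $m^J=(m_{1j_1},\dots,m_{nj_n})^T$. No monotonicity or convexity of $m$ is assumed.

**Assumption 3.1** The matrix $A$ is a P-matrix, and there are a norm $\|\cdot\|$ and constants $0\le\lambda<1$, $L\ge0$ such that:

(a) $U$ and all $U_S$ are nonexpansive;

(b) $m$ and all $m^J$ are Lipschitz continuous on $\mathbb R^n$ with constant $\lambda$;

(c) $\|m^J(u)-m^J(v)-(m^J)'(v)(u-v)\|\le L\|u-v\|^2$ for all $J,u,v$.

In the norm $\|\cdot\|_d$, the conditions on $m^J$ can be checked one piece at a time. Affine pieces have $L=0$.

Put $T=U\circ m$. A *basic step* replaces $v$ by $T(v)$. For a *Newton step* at $v$, choose an active set $S$ for $m(v)$ and a selection $J$ with $m^J(v)=m(v)$. Then replace $v$ by the solution $u$ of the linear system

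$$u_S=\big[m^J(v)+(m^J)'(v)(u-v)\big]_S,\qquad (Au+q)_{\bar S}=0.\tag{3.1}$$

This is a semismooth Newton step for the equation $u=T(u)$.

**Lemma 3.1** *Under Assumption 3.1, the ICP (1.1) has a unique solution $u^*$, which is the fixed point of $T$. The system (3.1) is uniquely solvable.*

*Proof* The ICP is equivalent to $u=T(u)$. The system (3.1) is equivalent to $u=\widehat T(u)$, where

$$\widehat T(u)=U_S\big(m^J(v)+(m^J)'(v)(u-v)\big).\tag{3.2}$$

Both mappings are contractions with factor $\lambda$. □

**Method 3.1** (The Newton-accelerated iteration method for ICP)

Step 1: *Choose $u^{(0)}\in\mathbb R^n$ and an integer $\ell\ge1$. Put $k:=0$.*

Step 2: *Perform one outer iteration:*

(1) *Compute $v^{(k)}=T^\ell(u^{(k)})$ by $\ell$ basic steps.*

(2) *Find an active set $S_k$ for $m(v^{(k)})$ and a selection $J_k$ with $m^{J_k}(v^{(k)})=m(v^{(k)})$.*

(3) *Let $u^{(k+1)}$ solve (3.1) with $v=v^{(k)}$, $S=S_k$ and $J=J_k$.*

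Step 3: *Stop if $u^{(k+1)}$ satisfies (1.1). Otherwise increase $k$ by one and go to Step 2.*

If the method stops, we regard all later iterates as equal to $u^*$. A basic step is the limit of one outer iteration of the MMS method of [4, 6] when its inner iteration is run to convergence. For $H_+$-matrices, Lemma 2.3 computes this limit in finitely many operations.

## 4 Convergence analysis

Let Assumption 3.1 hold. Define the *defect* of a pair $(S,J)$ by

$$\delta(S,J)=\|U_S(m^J(u^*))-u^*\|,$$

and put

$$\varepsilon_k=\|u^{(k)}-u^*\|,\qquad \delta_k=\delta(S_k,J_k),\qquad \theta=\lambda^\ell .$$

Then $\|v^{(k)}-u^*\|\le\theta\varepsilon_k$.

Let $\widehat T$ be the mapping (3.2) of the $k$th outer iteration. The three contractions $T$, $\widehat T$ and $U_{S_k}\circ m^{J_k}$ agree at $v^{(k)}$, and $T(u^*)=u^*$. Therefore

$$\delta_k\le2\theta\varepsilon_k,\qquad \|\widehat T(u^*)-u^*\|\le2\theta\varepsilon_k.\tag{4.1}$$

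Parts (a) and (c) of the assumption also give $\|\widehat T(u^*)-u^*\|\le\delta_k+L\theta^2\varepsilon_k^2$. Since $u^{(k+1)}$ is the fixed point of $\widehat T$, we have $\varepsilon_{k+1}\le\lambda\varepsilon_{k+1}+\|\widehat T(u^*)-u^*\|$. Hence

$$(1-\lambda)\varepsilon_{k+1}\le\min\{2\theta\varepsilon_k,\ \delta_k+L\theta^2\varepsilon_k^2\}.\tag{4.2}$$

So only the defect can prevent quadratic convergence. The next theorem shows that what matters is how many different orders of magnitude the defects have.

**Theorem 4.1** *Let Assumption 3.1 hold, and let $\Gamma\ge1$. Suppose that the nonzero defects are covered by $K$ intervals of the form $[\sigma,\Gamma\sigma]$ with $\sigma>0$. If $\lambda^\ell\le(1-\lambda)/(4\Gamma)$, then for every initial vector, Method 3.1 satisfies $\varepsilon_{k+1}\le\varepsilon_k/2$ for all $k$, and $\varepsilon_{k+1}\le L\varepsilon_k^2$ for all but at most $K$ indices $k$.*

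*Proof* The first assertion follows from (4.2). Call $k$ exceptional if $\delta_k>L\theta^2\varepsilon_k^2$. If $k$ is not exceptional, then (4.2) gives

$$\varepsilon_{k+1}\le\frac{2\theta^2}{1-\lambda}L\varepsilon_k^2\le L\varepsilon_k^2 .$$

If $k$ is exceptional, then $\delta_k>0$ and $(1-\lambda)\varepsilon_{k+1}<2\delta_k$. For every $i>k$, (4.1) yields

$$\delta_i\le2\theta\varepsilon_i\le\frac{1-\lambda}{2\Gamma}\,\varepsilon_{k+1}<\frac{\delta_k}{\Gamma}.$$

Thus no interval contains the defects of two exceptional indices. □

For general matrices, $K$ and $\Gamma$ cannot both be bounded by polynomials in $n$, as the first subsection shows. For $H_+$-matrices they can.

### 4.1 The case of positive-definite matrix

Let $A$ be symmetric positive-definite. With the trivial splitting and the optimal scalar parameter, the hypothesis of [6, Theorem 4.2] reads

$$\big(\sqrt{\kappa(A)}+2\big)\|N\|_2<1.\tag{4.3}$$

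The following problems satisfy it with an arbitrarily large margin.

**Theorem 4.2** *Let $r\ge2$ be an integer, $n=4r+8$ and $0<\beta\le1/4$. There are a symmetric positive-definite matrix $A\in\mathbb R^{n\times n}$, a vector $q$, an affine mapping $m$ with linear part $N\ge0$, and a vector $u^{(0)}$ such that:*

(a) *$m$ has Lipschitz constant at most $2\beta$ in $\|\cdot\|_A$, and the left side of (4.3) is at most $3\beta$;*

(b) *every sequence of basic steps and Newton steps that leads from $u^{(0)}$ to $u^*$ has length greater than $(2^r-2)/\log_2(32/\beta)$.*

*Proof* We first construct a small linear program whose value behaves like $s^2$ on exponentially many scales. Put $R_j=2^{2^{j-1}}$. For $s\in\mathbb R$, let $\varphi(s)$ be the minimum of $x_r$ over all $x_0,y_0,\dots,x_r,y_r\ge0$ such that $y_r=1$, $|s|\le\min\{x_0,y_0\}$ and

$$\frac{x_{j-1}}{R_j}\le\min\{x_j,y_j\},\qquad \frac{x_{j-1}}{R_j}+R_jy_{j-1}=x_j+y_j\qquad(1\le j\le r).$$

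Set $\varphi(s)=+\infty$ if the constraints are inconsistent. The function $\varphi$ is even, convex and polyhedral, and $\varphi(0)=0$.

With $\xi=x_{j-1}/R_j$, the constraints imply

$$x_{j-1}y_{j-1}=x_jy_j-(x_j-\xi)(y_j-\xi)\le x_jy_j .$$

Hence $s^2\le x_0y_0\le x_r$.

Conversely, let $2^{-2^r}\le2|s|\le1$. Take $x_r=4s^2$, $y_r=1$ and

$$x_{j-1}=R_j\min\{x_j,y_j\},\qquad y_{j-1}=\max\{x_j,y_j\}/R_j .$$

The product $x_jy_j$ stays equal to $4s^2$. If the ratio of the larger to the smaller of $x_j,y_j$ is at most $R_j^4$, then the ratio for the index $j-1$ is at most $R_j^2$. The premise holds for $j=r$, and $R_j^2=R_{j-1}^4$ for $j\ge2$. So the ratio for the index $0$ is at most $4$, which gives $\min\{x_0,y_0\}\ge|s|$. We have proved

$$\varphi(s)\ge s^2\ \text{ for all }s,\qquad \varphi(s)\le4s^2\ \text{ if }2^{-2^r}\le2|s|\le1.\tag{4.4}$$

Let $h(t)$ be the minimizer of $\frac12(s-t)^2+\varphi(s)$ over $s$, and put $\tau=2^{2-2^r}$. We claim that

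$$\frac1{16}\le\frac{h(t)}t\le\frac12\qquad(\tau\le|t|\le1).\tag{4.5}$$

By symmetry let $t>0$. Then $s=h(t)\ge0$ and $t-s\in\partial\varphi(s)$. If $s>0$, convexity gives $t-s\ge\varphi(s)/s\ge s$, which proves the upper bound. If $s<\sigma:=t/16$, convexity and (4.4) give

$$t-s\le\frac{\varphi(2\sigma)-\varphi(\sigma)}{\sigma}\le15\sigma .$$

This implies $t<16\sigma$, a contradiction. So (4.5) holds.

Next we turn the linear program into a positive-definite problem. After adding $2r+4$ slack variables, its constraints read $gs+Bz=b$ with $0\le z\in\mathbb R^{4r+6}$, and its objective is $c^Tz$. For $\eta>0$ and $u=(u_1,u_2,z)\in\mathbb R^n$, put

$$\Phi(u)=\tfrac12(u_1+3)^2+\tfrac12(u_2-u_1)^2+c^Tz+\tfrac1{2\eta}\|gu_2+Bz-b\|_2^2+\tfrac\eta2\|z\|_2^2 .$$

Define the ICP by

$$Au+q=\nabla\Phi(u),\qquad m(u)=(\beta u_2,-1,0,\dots,0)^T .$$

The matrix $A$ is symmetric, $a_{11}=2$, and

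$$u^TAu\ge u_1^2+(u_2-u_1)^2+\eta\|z\|_2^2\ge\tfrac12u_2^2 .$$

Thus $A$ is positive-definite and $(A^{-1})_{22}\le2$. Moreover, $N=\beta e_1e_2^T$ satisfies $\|Nu\|_A^2=2\beta^2u_2^2\le4\beta^2\|u\|_A^2$. By Lemma 2.2, Assumption 3.1 holds with $\lambda=2\beta$ and $L=0$.

We need two facts about the limit $\eta\to0$.

*Values.* Let $h_\eta(t)$ be the $u_2$-component of the minimizer of $\Phi$ subject to $u_1=t$ and $z\ge0$. Let $(h(t),z^*)$ minimize $\frac12(s-t)^2+c^Tz$ subject to $gs+Bz=b$ and $z\ge0$, with optimal value $V$ and multiplier $\mu$ for the equations. For all $s$ and all $z\ge0$,

$$\tfrac12(s-t)^2+c^Tz+\mu^T(gs+Bz-b)\ge V+\tfrac12(s-h(t))^2 .$$

Use the inequality $\frac1{2\eta}\|y\|_2^2\ge\mu^Ty-\frac\eta2\|\mu\|_2^2$, and compare the minimum of $\Phi$ with $\Phi(t,h(t),z^*)$. This gives

$$|h_\eta(t)-h(t)|^2\le\eta\big(\|\mu\|_2^2+\|z^*\|_2^2\big).$$

Each $h_\eta$ is the proximal mapping of a convex function and is therefore nonexpansive. Hence $h_\eta\to h$ uniformly on $[-1,1]$.

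*Slopes.* Let $1\in S$ and $2\notin S$, and let $B_S'$ consist of the columns of $B$ belonging to variables outside $S$. The second component of $U_S(t,-1,0,\dots,0)$ is affine in $t$. Minimizing $\Phi$ over the free components of $z$ shows that its slope is

$$\alpha_S=\frac1{1+\vartheta_S},\qquad \vartheta_S=\min_y\big\{\eta^{-1}\|g+B_S'y\|_2^2+\eta\|y\|_2^2\big\}.$$

As $\eta\to0$, we have $\vartheta_S\to0$ if $g$ lies in the range of $B_S'$, and $\vartheta_S\to\infty$ otherwise.

By these facts and (4.5), we can fix $\eta$ so small that, for all such $S$ and all $\tau\le|t|\le1$,

$$\frac3{64}\le\frac{h_\eta(t)}t\le\frac58,\qquad \alpha_S\in\Big[0,\frac1{64}\Big]\cup\Big[\frac34,1\Big].\tag{4.6}$$

Now let $v$ be a vector for which $t=\beta v_2$ satisfies $\tau\le|t|\le1$. At the minimizer defining $h_\eta(t)$, we have $u_2>-1$ and $\partial\Phi/\partial u_1=3+2t-h_\eta(t)>0$. This minimizer is therefore $T(v)$, and every active set for $m(v)$ contains $1$ but not $2$. A basic step and a Newton step change $t$ into

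$$t^+=\beta h_\eta(t)\qquad\text{and}\qquad t^+=\frac{\beta\,(h_\eta(t)-\alpha_St)}{1-\beta\alpha_S},$$

respectively. In both cases (4.6) gives

$$\frac\beta{32}|t|\le|t^+|\le\frac13|t| .$$

In particular, $v\ne u^*$. Start from $u^{(0)}=e_2/\beta$, for which $t=1$. After any $k$ steps with $(\beta/32)^k\ge\tau$, we still have $\tau\le|t|\le1$. This proves (b).

Finally, let $D=\operatorname{diag}(R,R^{-1},1,\dots,1)$, and replace $A$, $q$, $m$ and $u^{(0)}$ by $DAD$, $Dq$, $D^{-1}m(D\,\cdot)$ and $D^{-1}u^{(0)}$. This change of variables preserves both kinds of steps and the energy norm. The new linear part has norm $\beta/R^2$, and as $R\to\infty$,

$$R^{-2}\sqrt{\kappa(DAD)}\to\sqrt{a_{11}(A^{-1})_{22}}\le2 .$$

So (a) holds for large $R$. □

**Remark 4.1** The theorem applies to Method 3.1 with any $\ell$, and to [10, Algorithm 2] when its steps are exact and its derivatives come from active sets. It is a lower bound for these two kinds of steps, not for all algorithms. The data have exponentially many digits, so it does not exclude bounds that involve the condition number or the bit length.

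### 4.2 The case of $H_+$-matrix

The error of an active set $S$ is a vector $x$ for which $x_S$ and $(Ax)_{\bar S}$ are prescribed. Individual entries of $Ax$ say little about the size of $x$, because $A_{\bar S\bar S}$ may be nearly singular and their effects may cancel. The following lemma provides the right combinations of entries, simultaneously for all $S$.

**Lemma 4.1** *Let $A$ be an $H_+$-matrix, and let $d>0$ satisfy $\langle A\rangle d\ge0$. There is a set $\mathcal F\subset\mathbb R^n$ of at most $2n-1$ vectors such that, for every index set $S$ and every $x\in\mathbb R^n$, the number*

$$\nu_S(x)=\max\Big(\{|x_i|/d_i:i\in S\}\cup\{|f^TAx|:f\in\mathcal F,\ f_S=0\}\Big)$$

*satisfies*

$$\nu_S(x)\le\|x\|_d\le16n^3\,\nu_S(x).\tag{4.7}$$

*Proof* Let $D$ and $Y$ be the diagonal matrices with diagonals $d$ and $\langle A\rangle^{-T}e>0$. The comparison matrix of $YAD$ has nonnegative row sums and positive column sums. If $\mathcal F$ works for $(YAD,e)$, then $Y\mathcal F$ works for $(A,d)$. We may thus assume that

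$$d=e,\qquad r:=\langle A\rangle e\ge0,\qquad c:=\langle A\rangle^Te>0 .$$

Write $a_{ij}=\sigma_{ij}|a_{ij}|$ with $\sigma_{ij}=\pm1$. Expanding the squares shows that

$$E(x):=x^TAx=\sum_i\frac{r_i+c_i}2x_i^2+\sum_{i\ne j}\frac{|a_{ij}|}2(x_i+\sigma_{ij}x_j)^2=\sum_{k=1}^{n^2}\omega_k(b_k^Tx)^2.\tag{4.8}$$

Here the $b_k$ are the vectors $e_i$ and $e_i+\sigma_{ij}e_j$, numbered so that $\omega_1\ge\omega_2\ge\dots\ge0$. Note that $E(x)>0$ for $x\ne0$. A *sign vector* is a nonzero vector with entries in $\{0,1,-1\}$.

*Step 1: Testing with a sign vector.* Let $s$ be a sign vector with support $C$, and put $g=A^Ts$. Column dominance gives $s_jg_j\ge0$ for $j\in C$, so $\sum_{j\in C}|g_j|=E(s)$. Row dominance gives

$$\sum_{j\notin C}|g_j|\le\sum_{i\in C}\sum_{j\notin C}|a_{ij}|\le\sum_{i\in C}\Big(a_{ii}-\sum_{j\in C\setminus\{i\}}|a_{ij}|\Big)\le E(s).$$

Since $s^TAx=g^Tx$, it follows that

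$$|s^TAx|\le2E(s)\|x\|_\infty.\tag{4.9}$$

Moreover, let $0\le\alpha<\beta$. If $s_jx_j\ge\beta$ on $C$ and $|x_j|\le\alpha$ outside $C$, the same relations give

$$s^TAx\ge(\beta-\alpha)E(s).\tag{4.10}$$

*Step 2: A small family of sign vectors.* Let

$$W_k=\{x:b_1^Tx=\dots=b_k^Tx=0\}.$$

We construct a basis $\mathcal B_k$ of $W_k$ consisting of sign vectors with disjoint supports, starting from $\mathcal B_0=\{e_1,\dots,e_n\}$. As $b_k$ has at most two nonzero entries, at most two members of $\mathcal B_{k-1}$ are not orthogonal to $b_k$.

* If there is none, keep the basis.
* If there is one, delete it.
* If there are two, say $s$ and $s'$, then $b_k^Ts$ and $b_k^Ts'$ belong to $\{1,-1\}$. Replace $s$ and $s'$ by the sign vector $(b_k^Ts')s-(b_k^Ts)s'$.

The third case reduces the size of the basis and leaves it nonempty, so it occurs at most $n-1$ times. Hence $\mathcal B=\bigcup_k\mathcal B_k$ has at most $2n-1$ members. Define

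$$\mathcal F=\Big\{\frac{s}{2E(s)}:s\in\mathcal B\Big\}.$$

The first inequality of (4.7) follows from (4.9).

*Step 3: Decomposing an arbitrary sign vector.* Let $y$ be a sign vector, and let $k$ be the first index with $b_k^Ty\ne0$. Since $b_k^Ty$ is an integer, $E(y)\ge\omega_k$. Since $y\in W_{k-1}$, we can write

$$y=\sum_{s\in\mathcal C}\pm s,\qquad \mathcal C\subseteq\mathcal B_{k-1},$$

where the supports of the members of $\mathcal C$ partition the support of $y$. These members are orthogonal to $b_l$ for $l<k$, and $\sum_{s\in\mathcal C}|b_l^Ts|\le2$ for every $l$. By (4.8),

$$\sum_{s\in\mathcal C}E(s)=\sum_{l\ge k}\omega_l\sum_{s\in\mathcal C}(b_l^Ts)^2\le4n^2\omega_k\le4n^2E(y).\tag{4.11}$$

*Step 4: The second inequality of (4.7).* Let $\|x\|_\infty=1$. We may assume that $|x_i|\le1/2$ on $S$, since otherwise $\nu_S(x)>1/2$. The numbers $|x_i|$, one of which equals $1$, divide $[1/2,1]$ into at most $n$ intervals. Hence there is an interval $(\alpha,\beta)\subset[1/2,1]$ of length at least $1/(2n)$ that contains none of them.

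Put $y_i=\operatorname{sign}x_i$ if $|x_i|\ge\beta$, and $y_i=0$ otherwise. Then $y$ is a sign vector with $y_S=0$. Every $s$ in its decomposition from Step 3 therefore has $s_S=0$. By (4.10) and (4.11),

$$\frac{E(y)}{2n}\le y^TAx\le\sum_{s\in\mathcal C}|s^TAx|\le2\nu_S(x)\sum_{s\in\mathcal C}E(s)\le8n^2\nu_S(x)E(y).$$

Dividing by $E(y)$ gives $16n^3\nu_S(x)\ge1$. □

The set $\mathcal F$ is needed only in the analysis. Method 3.1 never computes it.

**Theorem 4.3** *Let $A$ be an $H_+$-matrix, and let $d>0$ satisfy $\langle A\rangle d\ge0$. Suppose that $m$ has $p$ pieces and satisfies Assumption 3.1(b) and (c) in the norm $\|\cdot\|_d$. Let*

$$\ell\ge\frac1{1-\lambda}\ln\frac{64n^3}{1-\lambda}.\tag{4.12}$$

*Then, for every $q$ and every $u^{(0)}$, each outer iteration of Method 3.1 at least halves the error, and*

$$\|u^{(k+1)}-u^*\|_d\le L\,\|u^{(k)}-u^*\|_d^2\tag{4.13}$$

*holds for all but at most $2n+p-1$ indices $k$. If the pieces are affine, then $u^{(2n+p)}=u^*$.*

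*Proof* Assumption 3.1(a) holds by Lemma 2.2. Put $w^*=Au^*+q$. For a pair $(S,J)$, the vector $x=U_S(m^J(u^*))-u^*$ satisfies

$$x_i=m_{ij_i}(u^*)-u_i^*\quad(i\in S),\qquad (Ax)_i=-w_i^*\quad(i\notin S).$$

Thus $f^TAx=-f^Tw^*$ whenever $f_S=0$. Consequently $\nu_S(x)$ belongs to the set

$$\Sigma=\big\{|m_{ij}(u^*)-u_i^*|/d_i:1\le i\le n,\ 1\le j\le p_i\big\}\cup\big\{|f^Tw^*|:f\in\mathcal F\big\}.$$

This set does not depend on $(S,J)$ and has at most $2n+p-1$ elements. By Lemma 4.1, every nonzero defect lies in $[\sigma,16n^3\sigma]$ for some positive $\sigma\in\Sigma$.

Condition (4.12) gives $\lambda^\ell\le\exp(-(1-\lambda)\ell)\le(1-\lambda)/(64n^3)$. So Theorem 4.1 applies with $\Gamma=16n^3$ and $K=2n+p-1$. For affine pieces $L=0$, and (4.13) holds for at least one $k\le2n+p-1$. □

For $L>0$, let $k_0$ be the least nonnegative integer with $2^{k_0}\ge2L\varepsilon_0$. The theorem then gives

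$$L\,\varepsilon_{k_0+2n+p-1+j}\le2^{-2^j}\qquad(j\ge0).$$

Apart from the initial error, this delay involves neither the conditioning of $A$ nor the smallest nonzero slack at the solution.

**Theorem 4.4** *Let $A$ be an $H_+$-matrix. Let each $m_i$ be given as a maximum of minima of affine functions, with $p$ functions listed in total. Suppose that there are $d>0$ and $0\le\lambda<1$ such that $\langle A\rangle d\ge0$ and every piece $a^Tu+b$ of $m_i$ satisfies $|a|^Td\le\lambda d_i$. Then the ICP (1.1) can be solved exactly, without knowledge of $d$ or $\lambda$, in*

$$O\Big(\frac{pn(n^2+p)}{1-\lambda}\log\frac{2n}{1-\lambda}\Big)\tag{4.14}$$

*arithmetic operations and comparisons. For fixed $\lambda$ the algorithm is strongly polynomial.*

*Proof* Maxima and minima preserve Lipschitz bounds, so Assumption 3.1 holds in $\|\cdot\|_d$ with $L=0$. For $\ell=1,2,4,\dots$, run at most $2n+p$ outer iterations of Method 3.1 from $u^{(0)}=0$, and stop as soon as (1.1) is satisfied. Every run is well defined by Lemma 3.1. By Theorem 4.3, a run succeeds once (4.12) holds.

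Evaluating $m$ and finding a selection costs $O(np)$ operations. Solving (1.2) by Lemma 2.3, or solving (3.1), costs $O(n^3)$. As $p\ge n$, a run costs $O(p\ell(n^3+np))$. Summing over the values of $\ell$ gives (4.14).

It remains to bound the size of the numbers for rational data. Each $u^{(k)}$ with $k\ge1$ solves a linear system formed from the input rows. Its encoding length is therefore polynomial in that of the input, whatever the earlier iterates were. A basic step applies one of the affine mappings $U_S\circ m^J$, whose coefficients have polynomial length over a common denominator. Hence $\ell$ basic steps increase the length by at most $\ell$ times a polynomial. Each quantity used in Lemma 2.3 is obtained from these vectors, the data, $\langle A\rangle^{-1}$ and inverses of principal submatrices of $A$ by a bounded number of matrix operations. All numbers thus have polynomial length when $\lambda$ is fixed. □

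**Remark 4.2** A number of outer iterations linear in $n$ is unavoidable for Method 3.1. Given $\ell$, take $A=I$, $q=0$, $\xi=4^{-\ell-2}$ and

$$m_i(u)=\tfrac14(u_i-u_{i-1})-\xi^i,\qquad u_0:=0 .$$

Here $\lambda=1/2$, $T(u)=\max\{m(u),0\}$ and $u^*=0$. Start from $u^{(0)}=e_1$. By induction, for $1\le k\le n$, the vector $v^{(k-1)}$ is a multiple of $e_k$ with coefficient greater than $4\xi^k$. Its active set is $\{k\}$, and $u^{(k)}=-\frac43\xi^ke_k\ne u^*$. For affine $m$, the bound $3n$ of Theorem 4.3 is therefore sharp up to a factor of three.

We next show that, in the setting (1.3), the common weight vector $d$ is exactly what unique solvability requires. The argument is in the spirit of the theory of row representative matrices [25].

**Proposition 4.1** *Let $B$ be an M-matrix and $N\ge0$. The following statements are equivalent:*

(a) *There are $d>0$ and $\lambda<1$ with $Bd\ge0$ and $Nd\le\lambda d$.*

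(b) *The ICP (1.1) has a unique solution for every $H_+$-matrix $A$ with $\langle A\rangle=B$, every $q$, and every $m$ satisfying (1.3) on $\mathbb R^n$.*

*Proof* Under (a), $T$ is a contraction in $\|\cdot\|_d$ by Lemma 2.2, which gives (b).

Suppose that (a) fails. Then no $d$ satisfies both $Bd>0$ and $(I-N)d>0$, since such a $d$ would be positive. By Gordan's theorem there are $y,y'\ge0$, not both zero, with $B^Ty+(I-N)^Ty'=0$. Let $\Theta$ be diagonal with entries $y_i/(y_i+y_i')$, where $0/0:=0$. The matrix $\Theta B+(I-\Theta)(I-N)$ has the left null vector $y+y'$, so it has a right null vector $x\ne0$.

The vectors $a=Bx$ and $b=(I-N)x$ satisfy $a_ib_i\le0$ for all $i$. Take

$$A=B,\qquad q=\max\{-a,0\},\qquad m(u)=Nu-\max\{-b,0\}.$$

Then both $0$ and $x$ solve (1.1), so (b) fails. □

**Remark 4.3** The hypothesis of [6, Theorem 4.3] implies (a) with $\lambda=1/2$. We use the notation of that theorem and its implicit assumption $\|\psi_1\|_2<1$, and put $D=\operatorname{diag}(A)$. The matrix $(\Omega+\langle F\rangle)(I-\psi_1)$ has a nonnegative inverse and is at most $2\langle A\rangle$. Also $|F|(I+|F^{-1}G|)\ge|A|$. Therefore

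$$I+2(I-\psi_1)^{-1}\psi_2\ge I+\langle A\rangle^{-1}|A|=2\langle A\rangle^{-1}D,$$

and the hypothesis forces $2\|\langle A\rangle^{-1}D\|_2\|N\|_2<1$. The vector $d=(I-2\langle A\rangle^{-1}DN)^{-1}\langle A\rangle^{-1}e$ is then positive and satisfies $2DNd+e=\langle A\rangle d\le Dd$, as required.

For the five-point Laplacian on the unit square with mesh width $h$, that hypothesis thus requires $\|N\|_2=O(h^2)$. Condition (a) admits every $N$ with row sums less than one.

Finally, we apply Theorem 4.4 to turn-based stochastic games. Each of the $n$ states belongs to a maximizer or a minimizer. An action $a$ has a reward $r_a$ and a transition vector $\pi_a\ge0$, whose sum $e^T\pi_a\le1$ is its discount factor. The values of a terminating game satisfy

$$v_i=\operatorname*{opt}_{a\in\mathcal A_i}\,(r_a+\pi_a^Tv),\qquad i=1,\dots,n,\tag{4.15}$$

where $\mathcal A_i$ is the set of actions at $i$, and opt is max or min according to the owner of $i$.

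**Corollary 4.1** *Consider such a game with $p$ actions in total. Distinguish one action in each state, and suppose that their transition matrix $P$ has spectral radius less than one. If every other action has discount factor at most $\lambda<1$, then (4.15) has a unique solution, which can be computed within the bound (4.14). For fixed $\lambda$ the algorithm is strongly polynomial.*

*Proof* First eliminate, by Gaussian elimination, the set $C$ of states that have only one action. The matrix $(I-P_{CC})^{-1}P_{C\bar C}$ is nonnegative with row sums at most one, and a Schur complement of the M-matrix $I-P$ is an M-matrix. So the hypotheses are preserved.

Let $Q$ be diagonal, with $Q_{ii}=1$ for the maximizer and $Q_{ii}=-1$ for the minimizer. Let $r$ be the reward vector of the distinguished actions. With $u=Qv$, the system (4.15) becomes (1.1) for

$$A=I-QPQ,\qquad q=-Qr,\qquad m_i(u)=\max_a\,Q_{ii}(r_a+\pi_a^TQu),$$

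where $a$ ranges over the other actions at $i$. Since $\langle A\rangle=I-P$, Theorem 4.4 applies with $d=e$. □

The games of [13] are those in which the distinguished actions also have discount factor at most $\lambda$. Allowing two unrestricted actions per state would include all two-action games with arbitrary discount, for which we know of no strongly polynomial algorithm.

## 5 Conclusions

For an $H_+$-matrix and a mapping $m$ whose smooth pieces contract in a compatible weighted maximum norm, Method 3.1 is quadratically convergent at all but $2n+p-1$ outer iterations, however ill-conditioned the matrix is. For affine pieces in max-min form and a fixed contraction factor, it is strongly polynomial. For symmetric positive-definite matrices, the same steps can require exponential time in the dimension.

All results assume exact arithmetic, and the operation count is polynomial in $1/(1-\lambda)$ rather than in its logarithm. We leave open whether some other outer iteration reduces every contractive affine ICP with a positive-definite matrix to polynomially many LCPs with the same matrix.

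## References

1. Pang, JS: The implicit complementarity problem. In: Mangasarian, OL, Meyer, RR, Robinson, SM (eds.) Nonlinear Programming 4. Academic Press, New York (1981)
2. Cottle, RW, Pang, JS, Stone, RE: The Linear Complementarity Problem. SIAM, Philadelphia (2009)
3. Pang, JS: On the convergence of a basic iterative method for the implicit complementarity problem. J. Optim. Theory Appl. **37**, 149-162 (1982)
4. Hong, J-T, Li, C-L: Modulus-based matrix splitting iteration methods for a class of implicit complementarity problems. Numer. Linear Algebra Appl. **23**, 629-641 (2016)
5. Bai, Z-Z: Modulus-based matrix splitting iteration methods for linear complementarity problems. Numer. Linear Algebra Appl. **17**, 917-933 (2010)
6. Wang, A, Cao, Y, Shi, Q: Convergence analysis of modulus-based matrix splitting iterative methods for implicit complementarity problems. J. Inequal. Appl. **2018**, 2 (2018)
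7. Wang, Y, Yin, J-F, Dou, Q-Y, Li, R: Two-step modulus-based matrix splitting iteration methods for a class of implicit complementarity problems. Numer. Math. Theory Methods Appl. **12**, 867-883 (2019)
8. Guo, C, Li, C, Luo, T: A class of smoothing modulus-based iterative method for solving implicit complementarity problems. arXiv:2306.04999 (2023)
9. Wachsmuth, G: Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control. arXiv:1909.02934 (2019)
10. Alphonse, A, Christof, C, Hintermüller, M, Papadopoulos, IPA: A globalized inexact semismooth Newton method for nonsmooth fixed-point equations involving variational inequalities. arXiv:2409.19637 (2024)
11. Pang, JS, Chandrasekaran, R: Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. Math. Program. Stud. **25**, 13-27 (1985)
12. Ye, Y: The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. Math. Oper. Res. **36**, 593-603 (2011)
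13. Hansen, TD, Miltersen, PB, Zwick, U: Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. J. ACM **60**, Article 1 (2013)
14. Akian, M, Gaubert, S: Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial. arXiv:1310.4953 (2013)
15. Graur, A, Sidford, A, Tu, T-W: Randomization for faster exact optimization of discounted Markov decision processes. arXiv:2606.05110 (2026)
16. Zhong, H, Ye, Y: Linear programming representations and strongly polynomial algorithms for robust Markov decision processes. arXiv:2610.02131 (2026)
17. OpenAI: Turn-based stochastic mean-payoff games in deterministic quasipolynomial time. Preprint, github.com/openai/math (2026)
18. de Leve, G, Federgruen, A, Tijms, HC: A general Markov decision method I: model and techniques. Adv. Appl. Probab. **9**, 296-315 (1977)
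19. Cohen, MB, Kelner, J, Peebles, J, Peng, R, Sidford, A, Vladu, A: Faster algorithms for computing the stationary distribution, simulating random walks, and more. In: Proc. 57th IEEE Symposium on Foundations of Computer Science (2016)
20. Boman, EG, Chen, D, Hendrickson, B, Toledo, S: Maximum-weight-basis preconditioners. Numer. Linear Algebra Appl. **11**, 695-721 (2004)
21. Ben-Tal, A, Nemirovski, A: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**, 193-205 (2001)
22. Kaibel, V, Pashkovich, K: Constructing extended formulations from reflection relations. In: Integer Programming and Combinatorial Optimization. Springer, Berlin (2011)
23. Allamigeon, X, Benchimol, P, Gaubert, S, Joswig, M: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. **2**, 140-178 (2018)
24. Frommer, A, Mayer, G: Convergence of relaxed parallel multisplitting methods. Linear Algebra Appl. **119**, 141-152 (1989)
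25. Sznajder, R, Gowda, MS: Generalizations of $P_0$- and $P$-properties; extended vertical and horizontal linear complementarity problems. Linear Algebra Appl. **223/224**, 695-715 (1995)
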